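# RESOLVENT-CRITICAL POINTS OF COMPLEX GAUSSIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\epsilon>0$, the $\epsilon$-pseudospectrum fails to be Lipschitz around a matrix exactly when $1/\epsilon$ is a critical value of the resolvent norm. We ask how many critical points a typical matrix has, and at which levels they occur. For an $n\times n$ matrix with independent standard complex Gaussian entries, we prove that the expected Euler characteristic of the $\epsilon$-pseudospectrum is exactly $1+(n-1)e^{-n\epsilon^2}$, for every $n\ge2$ and every $\epsilon\ge0$. As $n\to\infty$, the resolvent norm of such a matrix has on average $(\kappa+o(1))n$ local minima and $(1+\kappa+o(1))n$ saddle points, where $\kappa\approx0.4228$ is an explicit integral. We also find the limiting mean distribution of their positions and levels. In particular, the expected number of levels $\epsilon>0$ at which Lipschitz continuity fails is $(1+2\kappa+o(1))n$.

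**Key words.** pseudospectrum, resolvent-critical point, Lipschitz multifunction, Euler characteristic, Ginibre matrix, Kac–Rice formula

**AMS subject classifications.** 15A18, 15B52, 49K40, 60B20, 60D05

## 1. Introduction.

The eigenvalues of a nonnormal matrix may say little about its behavior under perturbation. A standard remedy [19] is to study the $\epsilon$-pseudospectrum
$$\Lambda_\epsilon(A)=\{z\in\mathbb C\mid \underline\sigma_A(z)\le\epsilon\},\qquad \underline\sigma_A(z)=\underline\sigma(A-zI),$$
where $\underline\sigma$ denotes the smallest singular value and $A$ lies in the space $M^n$ of complex $n\times n$ matrices. The function $1/\underline\sigma_A$ is the resolvent norm.

Lewis and Pang [16] determined where the set-valued map $\Lambda_\epsilon$ is Lipschitz. They call $z$ *resolvent-critical* if it is an eigenvalue, or if $\underline\sigma(A-zI)$ has a pair $u,v$ of left and right singular vectors with $v^Hu=0$. For $\epsilon>0$, the map $\Lambda_\epsilon$ is Lipschitz around $A$ exactly when no resolvent-critical point satisfies $\underline\sigma_A(z)=\epsilon$ [16, Theorem 5.2 and Proposition 6.3]. Each matrix has only finitely many exceptional levels [16, Corollary 8.5].

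Some exceptional levels are unavoidable, since the components around distinct eigenvalues must merge as $\epsilon$ grows; see [2] and [16, Theorem 8.8]. Others come from holes in the pseudospectrum, which close up at local minima of the resolvent norm. Such minima appear in the literature through special examples [9, 10].

How many resolvent-critical points does a typical matrix have, and at which levels do they occur? We answer these questions in expectation for the complex Ginibre matrix $G\in M^n$, whose entries are independent with density $\pi^{-1}e^{-|w|^2}$.

Our main result, Theorem 4.3, concerns the Euler characteristic $\chi$, which for a pseudospectrum is the number of components minus the number of holes. For every $n\ge2$ and $\epsilon\ge0$,
$$\mathbb E\,\chi(\Lambda_\epsilon(G))=1+(n-1)e^{-n\epsilon^2}.\tag{1.1}$$
By Edelman's formula [12], the exponential is also the probability that $\underline\sigma(G)>\epsilon$.

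The Euler characteristic counts critical points with signs. Theorem 7.1 removes the signs in the limit $n\to\infty$. The expected numbers of local minima and saddle points of the resolvent norm are asymptotic to $\kappa n$ and $(1+\kappa)n$, where
$$\kappa=\frac12\int_0^\infty \frac{x^{3/2}\operatorname{arsinh}\sqrt x}{\sqrt{1+x}}\,e^{-x}\,dx\approx0.4228.\tag{1.2}$$
So local minima are common: there are about three for every seven eigenvalues. The same theorem shows that, on average, the critical points spread uniformly over the disc of radius $\sqrt n$, and it gives the limiting distribution of their rescaled levels. Figure 1 outlines the argument.

| Step | Tool | Outcome |
|---|---|---|
| Normal form at a critical point | Area formula | Densities $\rho_+$ of maxima and $\rho_-$ of saddles of $\underline\sigma_G$ |
| Signed count | Gaussian integration by parts | $\rho_+-\rho_-$ is a derivative in $\lvert z\rvert^2$, giving (1.1) |
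| Dependence on $z$ | Biorthogonal polynomials | The rescaled limit of $\rho_\pm$ is constant in the disc |
| The case $z=0$ | A $2\times2$ Wishart matrix | The limit is explicit, giving (1.2) |

FIG. 1. *Outline of the proofs of Theorems 4.3 and 7.1.*

Earlier work on Ginibre pseudospectra treats the smallest singular value at a given shift [8, 12], the resolvent norm outside the disc [7], and pseudospectral area and eigenvalue condition numbers [3, 6]. We know of no earlier computation of their expected topology.

Computing mean Euler characteristics by counting critical points is classical for Gaussian fields [1], but the field $\underline\sigma_G$ is neither Gaussian nor stationary. The closest analogue of Theorem 7.1 is due to Douglas, Shiffman, and Zelditch [11, Corollary 5]. They show that the Fubini–Study norm of a random $SU(2)$ polynomial of degree $n$ has on average about $n/3$ local maxima and $4n/3$ saddles. Our change of variables in section 3 is modeled on the partial Schur decomposition of [13].

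**Notation.** Throughout, $n\ge2$, $N=n-1$, and $m=n-2$. Empty determinants equal $1$. We write $G_k$ for a $k\times k$ complex Ginibre matrix, and $\Gamma_k$ for a random variable with density $x^{k-1}e^{-x}/(k-1)!$. The relation $X\succ\tau$ means that $X-\tau I$ is positive definite, and $h_\pm=\max(\pm h,0)$. The letter $C$ denotes absolute constants. From now on, *maxima* and *saddles* refer to $\underline\sigma_A$, so a maximum is a local minimum of the resolvent norm.

**Outline.** Section 2 gives a normal form at a resolvent-critical point, and section 3 derives the densities of maxima and saddles. Formula (1.1) is proved in section 4. Sections 5 and 6 compute the limits of the densities. Section 7 counts the resolvent-critical points and poses two conjectures.

## 2. A normal form.

We call $A$ *simple* if its eigenvalues are distinct and $\underline\sigma(A-zI)$ is a simple singular value for every $z$.

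**PROPOSITION 2.1.** *Almost every $A\in M^n$ is simple. For simple $A$, the function $\underline\sigma_A^2$ is real-analytic and proper, its critical points are the resolvent-critical points, and the eigenvalues are nondegenerate minimizers.*

*Proof.* Hermitian matrices with a repeated eigenvalue have real codimension three [20]. By polar decomposition, so do invertible matrices with a repeated singular value. Matrices of rank at most $n-2$ have real codimension eight. These sets are semialgebraic, and adding multiples of $I$ raises their dimension by at most two. This proves the first claim.

For simple $A$, analyticity and properness are clear. Away from the eigenvalues, the gradient of $\underline\sigma_A$ vanishes exactly when $v^Hu=0$ [16, Lemma 4.2]. Near an eigenvalue, $\underline\sigma_A^2(z)$ is $|\det(A-zI)|^2$ times a positive analytic function. ∎

We call a resolvent-critical point *nontrivial* if it is not an eigenvalue. At such a point $z$ of a simple matrix, choose an orthonormal basis beginning with $v,u$. The matrix becomes
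$$\hat A=zI+\begin{pmatrix}0&b&r\\ \omega&0&0\\ 0&c&D\end{pmatrix},\qquad\text{and we put}\quad B=\begin{pmatrix}b&r\\ c&D\end{pmatrix}\in M^N.\tag{2.1}$$
Here $D\in M^m$, $r$ is a row, and $c$ is a column. The singular values of $\hat A-zI$ are $|\omega|$ and those of $B$. With $\tau=|\omega|^2=\underline\sigma_A^2(z)$, the matrix $B$ therefore lies in
$$\mathcal D=\{B\mid B^HB\succ\tau\}.$$
Conversely, if $\omega\ne0$ and $B\in\mathcal D$, then $z$ is a nontrivial resolvent-critical point of (2.1). Changing the phase of a basis vector, we may assume $\omega=\sigma:=\sqrt\tau$.

We associate with $B$ and $\tau$ the quantities
$$\alpha=\big((BB^H-\tau I)^{-1}\big)_{11},\quad \beta=\big((B^HB-\tau I)^{-1}\big)_{11},\quad \gamma=\big(B(B^HB-\tau I)^{-1}\big)_{11},$$
$$\Delta=\det(B^HB-\tau I),\qquad h=\tau(\alpha+\beta)^2-4|\gamma|^2.$$
The product $\Delta^2h$ is a polynomial in $\tau$, $B$, and $\bar B$. We will use the identity
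$$\begin{pmatrix}-\sigma I&B\\ B^H&-\sigma I\end{pmatrix}^{-1}=\begin{pmatrix}\sigma(BB^H-\tau I)^{-1}&B(B^HB-\tau I)^{-1}\\ B^H(BB^H-\tau I)^{-1}&\sigma(B^HB-\tau I)^{-1}\end{pmatrix}.\tag{2.2}$$

**PROPOSITION 2.2.** *If $\omega\neq0$ and $B\in\mathcal D$, the Hessian of $\underline\sigma_{\hat A}$ at $z$ has negative trace and determinant $h$. Thus $z$ is a maximum if $h>0$ and a saddle if $h<0$.*

*Proof.* The Hermitian matrix with off-diagonal blocks $\hat A-zI$ and $(\hat A-zI)^H$ and zero diagonal blocks has the simple eigenvalue $\sigma$, with eigenvector $(e_2,e_1)/\sqrt2$. Replace $z$ by $z+\zeta$. The perturbation maps this eigenvector to $-(\zeta e_1,\bar\zeta e_2)/\sqrt2$, which is supported on the first row index and the first column index of $B$. Second-order perturbation theory and (2.2) give
$$\underline\sigma_{\hat A}(z+\zeta)=\sigma-\tfrac12\sigma(\alpha+\beta)|\zeta|^2-\operatorname{Re}(\gamma\bar\zeta^2)+O(|\zeta|^3).$$
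The Hessian has eigenvalues $-\sigma(\alpha+\beta)\pm2|\gamma|$, and $\alpha,\beta>0$. ∎

We also need these quantities in terms of $D$. Let $\Delta_0=\det(D^HD-\tau I)$. When $\Delta_0\ne0$, define
$$x=1+c^H(DD^H-\tau I)^{-1}c,\qquad y=1+r(D^HD-\tau I)^{-1}r^H,\qquad \mu=b-rD^H(DD^H-\tau I)^{-1}c.$$
In the matrix inverted in (2.2), the Schur complement of the block built from $D$ is $\begin{pmatrix}-\sigma y&\mu\\ \bar\mu&-\sigma x\end{pmatrix}$. Taking its determinant and its inverse gives
$$\Delta=\Delta_0(|\mu|^2-\tau xy),\qquad \Delta\,(\alpha,\beta,\gamma)=\Delta_0\,(x,y,\mu).\tag{2.3}$$
In particular,
$$\Delta^2h=\Delta_0^2\big(\tau(x+y)^2-4|\mu|^2\big).\tag{2.4}$$

## 3. The density of resolvent-critical points.

For $s\ge0$ and $\tau>0$, take
$$B=G_N-\sqrt s\,\operatorname{diag}(0,1,\dots,1),\tag{3.1}$$
and define
$$\rho_\pm(s,\tau)=c_ne^{-\tau-2s}\,\mathbb E\big[1_{\mathcal D}\Delta^2h_\pm\big],\qquad c_n=\frac1{(n-1)!\,(n-2)!}.$$
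These functions are integrable over the quadrant, since the expectation grows at most polynomially.

**PROPOSITION 3.1.** *Almost surely, all critical points of $\underline\sigma_G^2$ are nondegenerate. For every measurable $f\ge0$,*
$$\mathbb E\sum_{z\text{ maximum}}f\big(z,\underline\sigma_G^2(z)\big)=\frac1\pi\int_{\mathbb C}\int_0^\infty f(z,\tau)\,\rho_+(|z|^2,\tau)\,d\tau\,d^2z,$$
*and the same formula holds for saddles with $\rho_-$.*

*Proof.* Let $\mathcal F$ be the manifold of ordered pairs of orthogonal lines in $\mathbb C^n$. Consider the manifold whose points consist of an element of $\mathcal F$ and a matrix that has the form (2.1), with $\omega\neq0$ and $B\in\mathcal D$, in an orthonormal basis beginning with vectors on those lines. Its real dimension is $2n^2$. Let $\Psi$ be its projection to $M^n$. The preimages of a simple matrix correspond bijectively to its nontrivial resolvent-critical points.

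By unitary invariance, it suffices to compute the Jacobian of $\Psi$ at the coordinate axes, with $\omega=\sigma$. In local coordinates, $\Psi$ is $e^X\hat Ae^{-X}$, where
$$X=\begin{pmatrix}0&-\bar\xi&-p^H\\ \xi&0&-q^H\\ p&q&0\end{pmatrix},\qquad \xi\in\mathbb C,\quad p,q\in\mathbb C^m.$$
The manifold $\mathcal F$ fibers over $\mathbb{CP}^{n-1}$ with fiber $\mathbb{CP}^{n-2}$. Hence the invariant measure that agrees at the base point with Lebesgue measure in $(\xi,p,q)$ has total mass $\pi^{2n-3}c_n$.

The coordinates $(z,\omega,B)$ extend to volume-preserving linear coordinates on $M^n$ by adjoining $(A_{11}-A_{22},\,A_{31},\,A_{23}^H)$, in the block notation of (2.1). These last coordinates of the commutator $[X,\hat A]$ are
$$\big(-2\sigma\bar\xi-2b\xi-rp+q^Hc,\quad \sigma q-Dp-c\xi,\quad \sigma p-D^Hq+r^H\bar\xi\big).$$
The last two components are complex-linear in $(p,q)$, with real determinant $\Delta_0^2$. Set them to zero and solve for $(p,q)$, using (2.2) with $D$ in place of $B$. The first component becomes
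$$-2\mu\xi-\sigma(x+y)\bar\xi,$$
whose real determinant is $4|\mu|^2-\tau(x+y)^2$. By (2.4), the absolute Jacobian is $\Delta^2|h|$. This extends by continuity to the case $\Delta_0=0$. Sard's theorem and Proposition 2.2 now give nondegeneracy.

Finally,
$$\|\hat A\|_F^2=2|z|^2+\tau+\|B+z\operatorname{diag}(0,1,\dots,1)\|_F^2.$$
Multiplying $B$ by a phase preserves $\mathcal D$, $\Delta$, and $h$, so we may replace $z$ by $\sqrt s=|z|$ in the integral over $B$. The area formula gives the result. The powers of $\pi$ are $\pi^{-n^2}$ from the Gaussian density, $\pi^{2n-3}$ from $\mathcal F$, $\pi^{N^2}$ from $B$, and $\pi$ from $\omega$. Their product is $\pi^{-1}$. ∎

Let $\mathcal N_+(\epsilon)$ and $\mathcal N_-(\epsilon)$ count the maxima and saddles of $\underline\sigma_G$ with value at most $\epsilon$. Write $\mathcal N_\pm$ for the totals.

**PROPOSITION 3.2.** *Almost surely, the following hold.*

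(a) *For every $\epsilon\ge0$, $\chi(\Lambda_\epsilon(G))=n-\mathcal N_-(\epsilon)+\mathcal N_+(\epsilon)$. In particular, $\mathcal N_-=\mathcal N_++n-1$.*

(b) *The map $\Lambda_\epsilon$ fails to be Lipschitz around $G$ for exactly $\mathcal N_++\mathcal N_-$ values of $\epsilon>0$.*

*Proof.* The function $\underline\sigma_G^2$ is a proper Morse function on the plane. Its critical points lie in the numerical range [16, Proposition 8.1], so there are finitely many. By Proposition 2.2, its only local minimizers are the $n$ eigenvalues. Part (a) follows from Morse theory [17, section 3].

For (b), the criterion quoted in the introduction reduces the claim to showing that distinct nontrivial critical points have distinct values. Near a simple matrix with nondegenerate critical points, each critical point $z_i$ is an analytic function of the matrix $A$. The corresponding critical value has gradient $u_iv_i^H$. Since $z_i=v_i^HAv_i$, distinct points have distinct gradients. Two critical values therefore agree only on a hypersurface. ∎

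## 4. Main result.

We show that the signed density $\rho_+-\rho_-$ is a derivative in $s$. With $B$ as in (3.1), put
$$\varphi=1_{\mathcal D}\Delta^2,\qquad F(s,\tau)=\mathbb E\,\varphi.$$
The first row and first column of $B$ are centered. The next lemma exploits this.

**LEMMA 4.1.** *Let $\varrho=(b,r)$ be the first row of $B$. Then*
$$\mathbb E[\alpha^2\varphi]=\mathbb E[\beta^2\varphi]=\tfrac12F,\qquad \mathbb E[\|\varrho\|^2\varphi]=(\tau+N+2)F.$$

*Proof.* Condition on the matrix $X$ formed by the other $m$ rows. Unless $XX^H\succ\tau$, we have $\varphi=0$. So assume that the squared singular values $d_1,\dots,d_m$ of $X$ exceed $\tau$.

Let $\varrho_1,\dots,\varrho_m$ be the coordinates of $\varrho$ along the right singular vectors of $X$, and let $\varrho_0$ be the remaining coordinate. The Schur complement of $XX^H-\tau I$ in $BB^H-\tau I$ is
$$w=|\varrho_0|^2-\tau-\sum_{j=1}^m\frac{\tau|\varrho_j|^2}{d_j-\tau}.$$
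We have $\alpha=1/w$ and $\Delta=w\det(XX^H-\tau I)$, and $\mathcal D$ is the event $w>0$.

Put $w_j=d_j|\varrho_j|^2/(d_j-\tau)$. The map from $(|\varrho_0|^2,\dots,|\varrho_m|^2)$ to $(w,w_1,\dots,w_m)$ is affine and takes $\mathcal D$ onto the positive orthant. Moreover,
$$\|\varrho\|^2=\tau+w+w_1+\dots+w_m.$$
Conditionally on $\mathcal D$, the variables $w,w_1,\dots,w_m$ are therefore independent standard exponentials. The formulas involving $\alpha$ and $\varrho$ follow from $\mathbb Ew^2=2$ and $\mathbb Ew^3=6$. Transposition gives the formula involving $\beta$. ∎

**PROPOSITION 4.2.** *For $s,\tau>0$,*
$$\rho_+(s,\tau)-\rho_-(s,\tau)=\frac{\partial}{\partial s}\Big(c_ne^{-\tau-2s}F(s,\tau)\Big).$$

*Proof.* In (2.3), only $\mu$ depends on $b$, and $\mu-b$ does not. Hence
$$\partial_b\bar\partial_b\Delta^2=\Delta^2(4|\gamma|^2-2\tau\alpha\beta),\qquad\text{so}\qquad \Delta^2h=\tau\Delta^2(\alpha^2+\beta^2)-\partial_b\bar\partial_b\Delta^2.$$
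The function $1_{\mathcal D}\Delta$ is locally Lipschitz, so $\varphi$ has a locally Lipschitz gradient. We may thus integrate by parts twice in $b$ without boundary terms. With Lemma 4.1, this gives
$$\mathbb E[h\varphi]=\tau F-\mathbb E[(|b|^2-1)\varphi],\tag{4.1}$$
which also holds for $s=0$.

To evaluate the last term, we first treat the other entries of the first row. Define
$$f(s_1,\dots,s_m)=\mathbb E\,\varphi\big(G_N-\operatorname{diag}(0,\sqrt{s_1},\dots,\sqrt{s_m})\big),$$
so that $F=f(s,\dots,s)$. Since $\varphi$ depends only on singular values, $\mathbb E\varphi(G_N+M)$ depends only on the singular values of $M$.

Adding $\eta\in\mathbb C$ to the mean of $r_j$ changes one squared singular value of the mean from $s$ to $s+|\eta|^2$ and leaves the others unchanged. Applying $\partial_\eta\bar\partial_\eta$ at $\eta=0$ gives
$$\mathbb E[(|r_j|^2-1)\varphi]=\partial_jf(s,\dots,s).$$
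Summing over $j$ yields $\mathbb E[(\|r\|^2-m)\varphi]=\partial_sF$. By Lemma 4.1,
$$\mathbb E[(|b|^2-1)\varphi]=(\tau+2)F-\partial_sF.$$
Substitution in (4.1) gives $\mathbb E[h\varphi]=\partial_sF-2F$, as required. ∎

**THEOREM 4.3.** *For an $n\times n$ complex Ginibre matrix $G$ with $n\ge2$, the expected number of saddles minus the expected number of maxima has density $n(n-1)e^{-n\tau}$ in the squared level $\tau$. Consequently, for every $\epsilon\ge0$,*
$$\mathbb E\,\chi(\Lambda_\epsilon(G))=1+(n-1)e^{-n\epsilon^2}.$$

*Proof.* Since $F$ grows polynomially in $s$, Proposition 4.2 gives
$$\int_0^\infty(\rho_--\rho_+)\,ds=c_ne^{-\tau}F(0,\tau).$$
At $s=0$, the matrix $W=B^HB$ has density proportional to $e^{-\operatorname{tr}W}$ on the positive definite cone. Translating $W$ by $\tau I$ shows that
$$F(0,\tau)=e^{-N\tau}\,\mathbb E|\det G_N|^4=e^{-N\tau}N!\,(N+1)!.\tag{4.2}$$
Here we used that $|\det G_N|^2$ is distributed as a product of independent variables $\Gamma_1,\dots,\Gamma_N$. Thus $c_ne^{-\tau}F(0,\tau)=n(n-1)e^{-n\tau}$. Integrate over $0<\tau\le\epsilon^2$ and apply Propositions 3.1 and 3.2(a). ∎

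As a check on the constant $c_n$, the signed density has total mass $n-1$, in agreement with Proposition 3.2(a).

On the unit sphere, the formula exhibits an exact cancellation.

**COROLLARY 4.4.** *If $\Theta$ is uniformly distributed on the Frobenius unit sphere of $M^n$, then for all $\epsilon\geq0$,*
$$\mathbb E\,\chi(\Lambda_\epsilon(\Theta))=1+(n-1)(1-n\epsilon^2)_+^{\,n^2-1}.$$

*Proof.* Regard the left side minus the right side as a function $g$ of $\epsilon^2$. It is bounded and right-continuous, by Proposition 3.2(a), scale invariance, and the finiteness of $\mathbb E\mathcal N_\pm$.

Write $G=\sqrt{\Gamma_{n^2}}\,\Theta$ with independent factors. Since $\mathbb E(1-n\tau/\Gamma_{n^2})_+^{n^2-1}=e^{-n\tau}$, Theorem 4.3 gives $\mathbb E\,g(\tau/\Gamma_{n^2})=0$ for every $\tau>0$. Thus the Laplace transform of $y^{n^2-1}g(1/y)$ vanishes, and $g=0$. ∎

*Example 4.5.* Let $n\ge3$ and $n^{-1/2}\le\epsilon<\frac12\sqrt{n/(n-1)}$. The $\epsilon$-pseudospectrum of $\operatorname{diag}(n-1,-1,\dots,-1)/\sqrt{n(n-1)}$ is disconnected, as are those of nearby matrices. Nevertheless, $\mathbb E\chi(\Lambda_\epsilon(\Theta))=1$. In expectation, the holes cancel the additional components exactly.

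## 5. Small singular values under a determinantal weight.

To count without signs, we need to understand the block $D=G_m-\sqrt sI$ of (3.1), weighted by the factor $\Delta_0^2$ in (2.4). Assume $n\ge4$. Let $\tilde{\mathbb P}$ be the law obtained by weighting the law of $D$ by $|\det D|^4$, with expectation $\tilde{\mathbb E}$. Put
$$w_n(s)=c_ne^{-2s}\,\mathbb E|\det D|^4.$$
Let $\lambda_1<\dots<\lambda_m$ be the eigenvalues of $D^HD$, and define
$$R=1+\Big(\lambda_1\Big(1+\sum_{j\ge2}\lambda_j^{-1}\Big)\Big)^{-1}.$$

**LEMMA 5.1.** *For all $n\ge4$ and $s\ge0$, we have $\tilde{\mathbb E}R^{5/2}\le C$.*

*Proof.* By the singular value decomposition, the weighted density of the $\lambda_j$ is proportional to
$$H(\lambda)\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_j\lambda_j^2e^{-\lambda_j},\qquad H(\lambda)=\int_{U(m)}e^{-2\sqrt s\operatorname{Re}\operatorname{tr}(U\operatorname{diag}(\sqrt{\lambda_j}))}\,dU.$$
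The integral is even and convex in $\sqrt{\lambda_1}$, so $H$ is nondecreasing in $\lambda_1$.

Condition on $\lambda_2,\dots,\lambda_m$, and let $\theta=(1+\sum_{j\ge2}\lambda_j^{-1})^{-1}$, which is less than $\lambda_2$. For $0<\lambda_1<\theta/2$, the factor $e^{-\lambda_1}\prod_{j\ge2}(1-\lambda_1/\lambda_j)^2$ lies between $1/4$ and $1$. For $0<u\le1$, the conditional probability that $\lambda_1\le u\theta/2$ is therefore at most
$$4\int_0^{u\theta/2}\lambda_1^2H\,d\lambda_1\Big/\int_0^{\theta/2}\lambda_1^2H\,d\lambda_1\le4u^3.$$
Since $R=1+\theta/\lambda_1$, the result follows. ∎

Without the weight, the Bessel limit for the smallest $\lambda_j$ is known; compare [4] and [15, Theorem 2.9]. We need the weighted case, and a stronger mode of convergence.

**PROPOSITION 5.2.** (a) *We have $0<w_n\le1$ and $\int_0^\infty w_n(s)\,ds\le n-1$.*

(b) *Fix $a\in[0,1)$, and put $s=an$, $\nu=n-s$, and $\ell_j=\nu\lambda_j$. Then $w_n(s)\to1$. Under $\tilde{\mathbb P}$, the sequence $(1/\ell_1,\dots,1/\ell_m,0,\dots)$ converges in distribution in the space $l^1$. The limit law does not depend on $a$. Its entries are almost surely positive, and each has a continuous distribution.*

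*Proof.* We use the following known formula; see [4] and [15, section 2.1 and Remark 2.6]. The unweighted density of the $\lambda_j$ is proportional to
$$\det[\lambda_j^k]\,\det[\partial_s^kf_s(\lambda_j)],\qquad 0\le k<m,\quad 1\le j\le m,$$
where, with $L_i$ the Laguerre polynomials,
$$f_s(u)=e^{-s-u}I_0(2\sqrt{su})=e^{-u}\sum_{i\ge0}L_i(u)\frac{(-s)^i}{i!}.$$

*Biorthogonal functions.* Let $\mathcal J(u)=J_0(2\sqrt u)=\sum_i(-u)^i/i!^2$, and let $p_j=e^{-s}s^j/j!$ be the Poisson probabilities. Define
$$P_k=\sum_{i=0}^kp_{k-i}L_i,\qquad Q_k(u)=e^s(-\partial_s)^kf_s(u)=e^{-u}\sum_{i=0}^k\binom ki u^i\mathcal J^{(i)}(-su).$$
Orthogonality of the $L_i$ gives $\int_0^\infty P_kf_{s'}=e^{-s}(s-s')^k/k!$. Differentiating at $s'=s$ gives $\int_0^\infty P_kQ_j=\delta_{jk}$. The unweighted process is thus determinantal [5], with kernel
$$K(u,v)=\sum_{k<m}P_k(u)Q_k(v).$$

The leading coefficient of $P_k$ is $(-1)^ke^{-s}/k!$. Applying Andréief's identity to the Vandermonde determinant in $\lambda_1,\dots,\lambda_m,u,v$ gives
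$$c_ne^{-2s}\,\mathbb E\prod_j(\lambda_j-u)(\lambda_j-v)=\frac{P_m(u)P_{m+1}(v)-P_{m+1}(u)P_m(v)}{u-v}.\tag{5.1}$$
Let $u,v\to0$, and use $L_i(0)=1$ and $L_i'(0)=-i$. We obtain
$$w_n(s)=\Big(\sum_{j\le m}p_j\Big)^2-p_{m+1}\sum_{j\le m}(m-j)p_j.$$
Hence $w_n\le\sum_{j\le m}p_j$, and each $p_j$ has integral $1$ over $s$. This proves (a). For $s=an$, the probability $\sum_{j>m}p_j$ is exponentially small, so $w_n(s)\to1$.

*Limits.* All limits of functions below are locally uniform on $\mathbb C$. The expansion $L_i(u)=\sum_j\binom ij(-u)^j/j!$ shows that, when $i/n\to e\in[0,1]$,
$$L_i(u/n)\to\mathcal J(eu),\qquad n(L_{i+1}-L_i)(u/n)\to u\mathcal J'(eu),$$
with bounds uniform over $i\le n$.

Now let $k/n\to e$, with $k\le n$. By Poisson concentration, $P_k(u/n)$ tends to $\mathcal J((e-a)u)$ if $e>a$, and to $0$ if $e<a$. By Taylor's formula, $Q_k(u/n)\to\mathcal J((e-a)u)$. Both families are locally bounded, uniformly in $k$. After rescaling by $\nu=(1-a)n$, we get
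$$\nu^{-1}K(u/\nu,v/\nu)\to\int_0^1\mathcal J(eu)\mathcal J(ev)\,de,$$
$$P_m(u/\nu)\to\mathcal J(u),\qquad \nu(P_{m+1}-P_m)(u/\nu)\to u\mathcal J'(u).\tag{5.2}$$
None of these limits depends on $a$.

*The weight.* Weighting replaces $\lambda_j^k$ by $\lambda_j^{k+2}$ in the first determinant. For $k<m$, subtract from $P_k$ the linear combination of $P_m$ and $P_{m+1}$ having the same value and derivative at $0$. This is possible because their Wronskian at $0$ is $\pm w_n(s)\neq0$. The resulting polynomials span $u^2,\dots,u^{m+1}$ and remain biorthogonal to $Q_0,\dots,Q_{m-1}$.

The weighted kernel $\tilde K$ is therefore obtained by the same subtraction from $K(\cdot,v)$. The two limits in (5.2) have linearly independent value–derivative pairs $(1,-1)$ and $(0,-1)$ at $0$. Hence the rescaled $\tilde K$ converges locally uniformly to a kernel independent of $a$. The point processes $\{\ell_j\}$ converge accordingly on $[0,\infty)$.

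For $a=0$, the weighted law is the Laguerre ensemble with parameter $2$. The limit is thus the Bessel process of order $2$ [14], whose intensity is $\int_0^1J_2(2\sqrt{eu})^2\,de$. It has infinitely many points almost surely [18, Theorem 4], and for this process
$$\mathbb E\sum_j\ell_j^{-1}=2\int_0^\infty J_2(y)^2\,\frac{dy}y=\frac12.$$

*Tails.* By (5.1) and (5.2),
$$\tilde{\mathbb E}\prod_j(1-u/\ell_j)\to-\mathcal J'(u)=1-\frac u2+\cdots,$$
so $\tilde{\mathbb E}\sum_j\ell_j^{-1}\to1/2$ as well. The kernel $\tilde K$ is divisible by $u^2$, so $\tilde{\mathbb E}\sum_{\ell_j\le L}\ell_j^{-1}$ converges to its Bessel counterpart for every $L$. Subtraction gives
$$\lim_{L\to\infty}\ \limsup_{n\to\infty}\ \tilde{\mathbb E}\sum_{\ell_j>L}\ell_j^{-1}=0.$$
This upgrades convergence of the point processes to convergence in $l^1$. ∎

## 6. Limiting densities.

We first show that the rescaled densities have limits independent of the position. We then evaluate them at the origin.

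**PROPOSITION 6.1.** (a) *For all $n\ge4$ and $s\ge0$, we have $\int_0^\infty\rho_+(s,\tau)\,d\tau\le Cw_n(s)$.*

(b) *There are functions $\psi_\pm$ on $(0,\infty)$ such that, for every fixed $a\in[0,1)$ and $t>0$, with $\nu=(1-a)n$,*
$$\nu^{-1}\rho_\pm(an,t/\nu)\to\psi_\pm(t),\qquad \int_0^\infty\rho_+(an,\tau)\,d\tau\to\int_0^\infty\psi_+(t)\,dt.$$

*Proof.* For now let $\nu>0$ be arbitrary, and put $\tau=t/\nu$ and $\ell_j=\nu\lambda_j$. The coordinates $g_j,k_j$ of $c,r$ in the singular bases of $D$ are independent standard complex Gaussians, independent of $D$ and $b$. Define
$$X=\frac x\nu=\frac1\nu+\sum_j\frac{|g_j|^2}{\ell_j-t},\qquad Y=\frac y\nu=\frac1\nu+\sum_j\frac{|k_j|^2}{\ell_j-t},$$
$$V=\frac\mu{\sqrt\nu}=\frac b{\sqrt\nu}-\sum_j\frac{\sqrt{\ell_j}\,g_jk_j}{\ell_j-t},\qquad \Phi=\prod_j\Big(1-\frac t{\ell_j}\Big).$$
By (2.4), we have $\nu^{-1}\rho_\pm(s,t/\nu)=w_n(s)\,\tilde{\mathbb E}Z_\pm$, where
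$$Z_\pm=e^{-t/\nu}\,1_{\mathcal D}\,\Phi^2\big(t(X+Y)^2-4|V|^2\big)_\pm.$$

The event $\mathcal D$ holds exactly when $DD^H+cc^H\succ\tau$ and $\Delta>0$. By interlacing, the first condition says that $\lambda_2>\tau$ and $\Delta_0x>0$. Thus
$$\mathcal D=\{\ell_2>t,\ \ \Phi X>0,\ \ \Phi(|V|^2-tXY)>0\}.\tag{6.1}$$

*Bounds.* Put $S_0=\sum_{j\ge2}\ell_j^{-1}$ and $S=S_0+1/\nu$, so that $R=1+1/(\ell_1S)$. Then
$$|1-t/\ell_1|\le(1+tS)R,\qquad 1/\ell_1\le SR.$$
When $\ell_2>t$, the product $\prod_{j\ge2}(1-t/\ell_j)$ is at most $e^{1-tS_0}$, even with any one factor omitted.

Let $\|\cdot\|_p$ denote the conditional $L^p$ norm given the $\ell_j$. Apply the triangle inequality to $\Phi X$ and $\Phi Y$, and expand the fourth moment of the sum of independent centered terms $\Phi V$. On $\{\ell_2>t\}$ we obtain
$$\|\Phi X\|_4,\ \|\Phi Y\|_4\le Ce^{-tS_0}(1+tS)RS,\qquad \|\Phi V\|_4\le Ce^{-tS_0}(1+tS)R\sqrt S.$$
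Consequently,
$$\|Z_+\|_2\le CR^2\,tS^2(1+tS)^2e^{-tS},\qquad \|Z_-\|_2\le CR^2\,S(1+tS)^2e^{-tS}.\tag{6.2}$$
The first bound integrates over $t$ to a constant multiple of $R^2$. Lemma 5.1 now proves (a).

*Convergence.* Take $s=an$ and $\nu=n-s$, and fix $t$. By Proposition 5.2 and Skorokhod's theorem, we may assume that $(1/\ell_j)$ converges almost surely in $l^1$. We use the same variables $b,g_j,k_j$ for all $n$.

Almost surely, no limiting $\ell_j$ equals $t$. Thus $\Phi$ has a nonzero limit, the coefficients $1/(\ell_j-t)$ converge in $l^1$, and the coefficients $\sqrt{\ell_j}/(\ell_j-t)$ converge in $l^2$. It follows that $X,Y,V$ converge in probability.

In the limit, $X$ and $|V|^2-tXY$ are nonconstant polynomials in the real and imaginary parts of $g_1,k_1$. Indeed, the coefficient of $|g_1k_1|^2$ in the latter is $1/(\ell_1-t)$. Both are therefore almost surely nonzero. By (6.1), the variables $Z_\pm$ converge in probability, to limits whose laws do not depend on $a$.

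For fixed $t$, both bounds in (6.2) are at most $CR^2/t$. Lemma 5.1 then bounds $\tilde{\mathbb E}Z_\pm^{5/4}$ uniformly in $n$. Hence the expectations converge, proving the first limit in (b).

For the second limit, use the expectation of the first bound in (6.2) as a majorant. Since $R^2$ is uniformly integrable and the limit of $S$ is positive, these majorants converge for each $t$, and their integrals converge to the integral of their limit. The generalized dominated convergence theorem completes the proof. ∎

Define
$$T=\Gamma_1\Gamma_3(1-\Omega^2),\tag{6.3}$$
where $\Omega$ is uniform on $[-1,1]$ and the three variables are independent. Note that $\mathbb ET=2$.

**PROPOSITION 6.2.** *The limits in Proposition 6.1 are*
$$\psi_+(t)=e^{-t}\,\mathbb E(t-T)_+,\qquad \psi_-(t)=e^{-t}\,\mathbb E(T-t)_+.$$

*Proof.* Take $s=0$ and $\tau=t/n$. Let $\hat{\mathbb E}$ denote expectation under the law of $B$ weighted by $\varphi$. By (4.2),
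$$n^{-1}\rho_\pm(0,t/n)=(n-1)e^{-t}\,\hat{\mathbb E}h_\pm.\tag{6.4}$$
The entries of the first row are now exchangeable. Lemma 4.1 and (4.1) therefore give $\hat{\mathbb E}h=\tau-(\tau+2)/N$, so
$$n\hat{\mathbb E}h\to t-2.\tag{6.5}$$
The proof of Lemma 4.1 also shows that $\alpha$ and $\beta$ are each distributed as $1/\Gamma_3$. Since $nh=t(\alpha+\beta)^2-4n|\gamma|^2$, the variables $nh_+$ are uniformly integrable, and $(\alpha,\beta,\sqrt n\gamma)$ is tight.

*The limit law.* Let $W$ be a positive definite $2\times2$ matrix with density proportional to $(\det W)^2e^{-\operatorname{tr}W}$. Write $d=\det W$ and $E=W^{-1}$. We claim that
$$(\alpha,\beta,\sqrt n\gamma)\to\big(E_{11},\,E_{22},\,E_{12}\sqrt{t+d}\big)\quad\text{in distribution.}\tag{6.6}$$

Under the weighted law, $B=U(\tau I+M)^{1/2}$. Here $U$ is Haar unitary and independent of $M$, and $M$ has density proportional to $(\det M)^2e^{-\operatorname{tr}M}$. Thus $\alpha,\beta,\gamma$ are distributed as the forms
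$$g^HM^{-1}g,\qquad k^HM^{-1}k,\qquad g^H(\tau I+M)^{1/2}M^{-1}k$$
at independent uniform unit vectors $g,k$. By the law of large numbers, we may replace these by standard Gaussian vectors divided by $\sqrt n$. If $\mu_j$ are the eigenvalues of $nM$, the triple in (6.6) is then replaced by
$$(\alpha',\beta',\gamma')=\Big(\sum_j\frac{|g_j|^2}{\mu_j},\ \sum_j\frac{|k_j|^2}{\mu_j},\ \sum_j\frac{\sqrt{t+\mu_j}\,\bar g_jk_j}{\mu_j}\Big).$$

For $\theta_1\ge0$, $\theta_2\ge t$, and $\zeta\in\mathbb C$, define the positive semidefinite matrix
$$\Xi=\begin{pmatrix}\theta_1+|\zeta|^2&|\zeta|\sqrt{\theta_2-t}\\ |\zeta|\sqrt{\theta_2-t}&\theta_2\end{pmatrix}.$$
Gaussian integration gives
$$\begin{aligned}\hat{\mathbb E}\,e^{-\theta_1\alpha'-\theta_2\beta'+2i\operatorname{Re}(\bar\zeta\gamma')}&=\hat{\mathbb E}\prod_j\frac{\mu_j^2}{(\mu_j+\theta_1)(\mu_j+\theta_2)+|\zeta|^2(\mu_j+t)}\\&=\hat{\mathbb E}\prod_j\det(I+\Xi/\mu_j)^{-1}=\hat{\mathbb E}\,e^{-\operatorname{tr}\Xi E_n},\end{aligned}$$
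where $E_n=[g,k]^H(nM)^{-1}[g,k]$ for standard Gaussian vectors $g,k$. By the Schur complement property of Wishart matrices, every fixed two-dimensional compression of $M^{-1}$ is distributed as $E$. Since $[g,k]^H[g,k]/n\to I$, the transform tends to $\mathbb Ee^{-\operatorname{tr}\Xi E}$.

The Cholesky decomposition of $W$ gives independent $\Gamma_3$, $\Gamma_4$, and a standard complex Gaussian $g_0$ such that
$$d=\Gamma_3\Gamma_4,\qquad E_{11}=\frac1{\Gamma_3},\qquad E_{12}=\frac{g_0}{\Gamma_3\sqrt{\Gamma_4}},\qquad E_{22}=\frac1{\Gamma_4}+\frac{|g_0|^2}d.$$
Integrating over $g_0$, we find that $\mathbb Ee^{-\operatorname{tr}\Xi E}$ and the transform of the right side of (6.6) both equal
$$\mathbb E\left[\frac d{d+\theta_2}\exp\Big(-\frac{\theta_1}{\Gamma_3}-\frac{\theta_2}{\Gamma_4}-\frac{|\zeta|^2(d+t)}{\Gamma_3(d+\theta_2)}\Big)\right].$$
Tightness and uniqueness of Laplace and Fourier transforms prove (6.6).

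*Evaluation.* It follows that $n\hat{\mathbb E}h_+\to\mathbb E(H_t)_+$, where
$$H_t=d^{-2}\big(t(\operatorname{tr}W)^2-4|W_{12}|^2(t+d)\big).$$
Use the coordinates $p=\frac12\operatorname{tr}W$, $\omega=W_{12}$, and $\Omega\in(-1,1)$, where
$$\tfrac12(W_{11}-W_{22})=\Omega\sqrt{p^2-|\omega|^2}.$$
Then $d=(p^2-|\omega|^2)(1-\Omega^2)$, and
$$d^2H_t=4(p^2-|\omega|^2)\big(t-|\omega|^2(1-\Omega^2)\big).$$
The factor $d^2$ cancels against the density of $W$. Including the Jacobian, the remaining integral over $p$ is
$$\int_{|\omega|}^\infty(p^2-|\omega|^2)^{3/2}e^{-2p}\,dp=\tfrac34|\omega|^2K_2(2|\omega|),$$
where $K_2$ is the modified Bessel function. The product $\Gamma_1\Gamma_3$ has density $yK_2(2\sqrt y)$. Hence $\mathbb E(H_t)_\pm=C_0\,\mathbb E(t-T)_\pm$ for a constant $C_0$ independent of $t\ge0$.

At $t=0$, we have $-\mathbb EH_0=4\,\mathbb E(|g_0|^2/\Gamma_3)=2=\mathbb ET$, so $C_0=1$. Equation (6.4) now gives $\psi_+$, and (6.5) gives $\psi_-$. ∎

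## 7. The number of resolvent-critical points.

We assign to each nontrivial resolvent-critical point $z$ of $G$ its rescaled position and level,
$$(\zeta,t)=\Big(\frac z{\sqrt n},\ (n-|z|^2)\,\underline\sigma_G^2(z)\Big).$$

**THEOREM 7.1.** *Let $G$ be an $n\times n$ complex Ginibre matrix, and define $\kappa$ and $T$ by (1.2) and (6.3). As $n\to\infty$,*
$$\frac{\mathbb E\,\mathcal N_+}n\to\kappa,\qquad \frac{\mathbb E\,\mathcal N_-}n\to1+\kappa.$$
*Moreover, the expected counting measures of $(\zeta,t)$ for maxima and for saddles, divided by $n$, converge in total variation to the measures on $\{|\zeta|<1,\ t>0\}$ with respective densities*
$$\pi^{-1}e^{-t}\,\mathbb E(t-T)_+\qquad\text{and}\qquad\pi^{-1}e^{-t}\,\mathbb E(T-t)_+.$$

*Proof.* By Proposition 6.2,
$$\int_0^\infty\psi_+\,dt=\mathbb Ee^{-T}=\mathbb E\,\frac1{1+\Gamma_3(1-\Omega^2)}.$$
This equals $\kappa$, because
$$\int_0^1\frac{d\Omega}{1+x(1-\Omega^2)}=\frac{\operatorname{arsinh}\sqrt x}{\sqrt{x(1+x)}}.$$
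Since $\psi_--\psi_+=(2-t)e^{-t}$, the integral of $\psi_-$ is $1+\kappa$.

Proposition 3.1 gives
$$\frac{\mathbb E\,\mathcal N_+}n=\int_0^\infty\int_0^\infty\rho_+(an,\tau)\,d\tau\,da.$$
The contribution of $a<1$ tends to $\kappa$, by Proposition 6.1 and bounded convergence. By Propositions 6.1(a) and 5.2, the contribution of $a\ge1$ is at most
$$C\int_1^\infty w_n(an)\,da\le C\Big(1-\int_0^1w_n(an)\,da\Big)\to0.$$
This proves the limit for $\mathcal N_+$. The limit for $\mathcal N_-$ follows from $\mathcal N_-=\mathcal N_++n-1$.

On $\{|\zeta|<1,\ t>0\}$, the normalized counting measures have densities $\pi^{-1}\nu^{-1}\rho_\pm(n|\zeta|^2,t/\nu)$, with $\nu=n(1-|\zeta|^2)$. These converge pointwise to $\pi^{-1}\psi_\pm(t)$. We have just shown that the total masses, including the mass outside the disc, converge to the masses of these limits. Fatou's lemma and Scheffé's lemma give convergence in total variation. ∎

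We can now answer the question about exceptional levels.

**COROLLARY 7.2.** *For an $n\times n$ complex Ginibre matrix $G$, the expected number of resolvent-critical points, including eigenvalues, is $(2+2\kappa+o(1))n$. The expected number of $\epsilon>0$ for which $\Lambda_\epsilon$ is not Lipschitz around $G$ is*
$$(1+2\kappa+o(1))n,\qquad\text{where }1+2\kappa\approx1.85.$$
*Almost surely, exactly $n-1$ of these levels are levels at which components coalesce. Half of the rest create a hole, and the other half destroy one.*

*Proof.* The counts follow from Theorem 7.1 and Proposition 3.2. The critical values are almost surely distinct. Each saddle either joins two components or creates a hole, and each maximum fills a hole. The pseudospectrum begins as $n$ points and is eventually connected and without holes. ∎

*Remark 7.3.* The two main theorems agree in the limit. Take $\epsilon^2=t_0/n$ and $t=(1-|\zeta|^2)t_0$. Combining the circular law for the eigenvalues with Theorem 7.1, the limiting signed density of all critical points below this level is
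$$\frac1\pi\Big(1+\int_0^t(\psi_+-\psi_-)\Big)=\frac1\pi(1-t)e^{-t}.$$
Its integral over the disc is $e^{-t_0}$, as Theorem 4.3 requires. For $t_0>1$, this density is negative near the center and positive near the edge.

Our results concern expectations for Gaussian matrices. We do not know whether the counts concentrate, or whether the constant $\kappa$ is universal.

**CONJECTURE 7.4.** *The ratio $\mathcal N_+/n$ tends to $\kappa$ in probability. The same holds for independent identically distributed complex entries $\xi$ having a bounded density and finite moments, with $\mathbb E\xi=\mathbb E\xi^2=0$ and $\mathbb E|\xi|^2=1$.*

A fixed level is almost surely not exceptional, but Theorem 7.1 suggests that it is close to an exceptional one. This leads us to a guess about the size of the Lipschitz modulus.

**CONJECTURE 7.5.** *For fixed $t>0$ and $\epsilon=\sqrt{t/n}$, the Lipschitz modulus of $\Lambda_\epsilon$ at $G$ is of order $n$ in probability.*
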